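# A short proof of the block-diagonalization behind the semidefinite bounds for coloring Hamming and Kneser graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gvozdenović and Laurent computed semidefinite lower bounds for the chromatic number of Hamming and Kneser graphs using Schrijver's block-diagonalization of the Terwilliger algebra of the binary cube. We give a short proof of that theorem, including the entries of the blocks, their multiplicities and the orthogonal change of basis. The proof combines an extremal choice of a vector with the determinant of one $2\times2$ matrix, and uses only elementary linear algebra. We then deduce the constant-weight version and the compact semidefinite programs for both families of graphs.

## 1. Introduction

The chromatic number $\chi(G)$ is the least number of stable sets needed to cover the vertices of a graph $G$. It is hard to compute, and semidefinite programming is one of the main sources of lower bounds for it. Gvozdenović and Laurent [4] introduced two such bounds, $\psi(G)$ and $\Psi_\ell(G)$, built on a relaxation $\ell(G)$ of the stability number due to Laurent [7]. In [5] they evaluated these bounds for Hamming and Kneser graphs, where the defining programs can have exponential size.

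The computation rests on the two theorems stated in [5], Theorems 3.1 and 4.1, both taken there without proof from Schrijver [9]. The first replaces a permutation-invariant matrix of order $2^n$ by $\lfloor n/2\rfloor+1$ explicit matrices of order at most $n+1$. The second is its constant-weight analogue. We prove both here, under the same numbers.

Several proofs of the first theorem are known. Schrijver [9] builds a basis from the kernels of inclusion matrices, computes its inner products and applies binomial inversion. Srinivasan [10] constructs such a basis inductively, as an orthogonal symmetric Jordan basis, and keeps track of the norms along its chains. He also describes a route through $\mathfrak{sl}_2$; see Go [3] for the irreducible modules of the algebra. Vallentin [11] uses Dunkl's results on Hahn polynomials. Gijswijt [2] treats arbitrary alphabets with Specht modules and semistandard tableaux, as do Litjens, Polak and Schrijver [8].

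Our argument is as follows. In an eigenspace of an invariant matrix, take a nonzero vector that changes sign under as many of the transpositions $(1\,2),(3\,4),\dots$ as possible. This vector is symmetric in the remaining coordinates, since otherwise one more transposition could be added. Hence it lies in one of $\lfloor n/2\rfloor+1$ small explicit subspaces. The action of the matrix on each subspace is read off from a binomial expansion. This proves the criterion for positive semidefiniteness without constructing a basis of the whole space or classifying any modules. The orthogonal matrix and the multiplicities follow from the same two steps.

The subspaces themselves are classical. Their bases appear in [2], together with a generating polynomial containing a power of a determinant. They appear also in Cirac, Ekert and Macchiavello [1], who use their images under permutations to form a full basis. Passing to a more symmetric eigenvector is an idea used by Kurpisz, Leppänen and Mastrolilli [6]. Differences of eigenvectors under a transposition are used for Johnson graphs in [12]. Our contribution is to let the extremal choice replace the structure theory in the proofs above. The theorems and the compact programs are due to [9] and [5], and we do not revisit the numerical experiments of [5].

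**Contents of the paper.** Section 2 defines the bounds and gives the reductions of [5] for vertex-transitive graphs. Section 3.1 contains the proof of the main theorem and is independent of Section 2. Section 3.2 applies it to Hamming graphs. Section 4 treats constant weight and Kneser graphs.

**Notation.** We write $\mathcal P(V)$ for the set of subsets of $V$, and $\mathcal P_r(V)$ for the set of those of size at most $r$. The notation $A\succeq0$ means that $A$ is symmetric and positive semidefinite. We set $\binom ab=0$ unless $0\le b\le a$.

For a graph $G=(V,E)$, let $G_t=K_t\square G$. Its vertices are the pairs $\gamma u$, with a color $\gamma\in\{1,\dots,t\}$ and $u\in V$. Its edges join $\gamma u$ to $\gamma v$ for $uv\in E$, and $\gamma u$ to $\gamma'u$ for $\gamma\ne\gamma'$.

## 2. Graph parameters

### 2.1. The bounds

Let $x\in\mathbb R^{\mathcal P_3(V)}$ and $h\in V$. The matrix $M_2(h;x)$ has entries $x_{S\cup S'}$, where $S$ and $S'$ range over $\emptyset$ and the sets $\{u\}$, $\{h,u\}$ $(u\in V)$. Call $x$ *feasible* if $M_2(h;x)\succeq0$ for all $h$ and $x_{\{u,v\}}=0$ for all $uv\in E$. A feasible $x$ vanishes on every set containing an edge $uv$, because row $\{u,v\}$ of $M_2(u;x)$ has a zero diagonal entry. The parameters are

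$$
\begin{aligned}
\ell(G)&=\max\Big\{\sum_{u}x_{\{u\}} : x\text{ feasible},\ x_\emptyset=1\Big\},\\
\psi(G)&=\min\{x_\emptyset : x\text{ feasible},\ x_{\{u\}}=1\ (u\in V)\},\\
\Psi_\ell(G)&=\min\{t\ge1 : \ell(G_t)=|V|\}.
\end{aligned}
$$

### 2.2. Reductions for vertex-transitive graphs

The reductions in this subsection are those of [5, 7]. We verify them by completing squares.

**Lemma 2.1.** *Set $C_{uv}=x_{\{u,v\}}$, $D_{uv}=x_{\{h,u,v\}}$ and $c=\operatorname{diag}(C-D)$. Then*

$$
M_2(h;x)\succeq0\iff\begin{pmatrix}x_\emptyset-x_{\{h\}}&c^\top\\ c&C-D\end{pmatrix}\succeq0\ \text{ and }\ D\succeq0. \tag{2.1}
$$

*Proof.* Let $X=(x_{S\cup S'})$ and $Y=(x_{S\cup S'\cup\{h\}})$, both indexed by $\mathcal P_1(V)$. Up to repeated rows and columns, $Y$ is $D$ and $M_2(h;x)$ is $\left(\begin{smallmatrix}X&Y\\Y&Y\end{smallmatrix}\right)$. The quadratic form of the latter at $(v,w)$ is $v^\top(X-Y)v+(v+w)^\top Y(v+w)$, and $X-Y$ is the bordered matrix in (2.1). ∎

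**Lemma 2.2.** *Let $s\ge1$, and consider a symmetric matrix with block rows and columns $0,\dots,s$. Suppose its $(0,0)$ block is $F$, and that for distinct $\gamma,\gamma'\ge1$ its blocks $(0,\gamma)$, $(\gamma,\gamma)$, $(\gamma,\gamma')$ are $Q$, $R$, $R'$. It is positive semidefinite if and only if*

$$
\begin{pmatrix}F&sQ\\ sQ^\top&sR+s(s-1)R'\end{pmatrix}\succeq0\quad\text{and, when } s\ge2,\quad R-R'\succeq0 .
$$

*Proof.* Write a vector as $(v,w+z_1,\dots,w+z_s)$ with $\sum z_\gamma=0$. The quadratic form equals that of the displayed block matrix at $(v,w)$, plus $\sum z_\gamma^\top(R-R')z_\gamma$. ∎

Now let $\Gamma$ be a group of automorphisms of $G$ that is transitive on $V$, and fix $h\in V$. By averaging, we may take the variable in the program for $\psi(G)$ to be $\Gamma$-invariant. Only the constraint for this one $h$ is then needed.

Likewise, we may take the variable $y$ in the program for $\ell(G_t)$ to be invariant under $\mathrm{Sym}(t)\times\Gamma$, and impose only $M_2(1h;y)\succeq0$. For $t\ge3$ put $s=t-1$ and define

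$$
\begin{aligned}
A^1_{uv}&=y_{\{1u,1v\}},& B^1_{uv}&=y_{\{1h,1u,1v\}},& B^3_{uv}&=y_{\{1h,2u,2v\}},\\
A^2_{uv}&=y_{\{1u,2v\}},& B^2_{uv}&=y_{\{1h,1u,2v\}},& B^4_{uv}&=y_{\{1h,2u,3v\}}.
\end{aligned}
$$

Put $a=\operatorname{diag}(A^1-B^1)$, $b=\operatorname{diag}(A^1-B^3)$, $c=(a^\top,sb^\top)^\top$, and

$$
\begin{aligned}
Z^1&=\begin{pmatrix}A^1-B^1&s(A^2-B^2)\\ s(A^2-B^2)^\top&s(A^1-B^3)+s(s-1)(A^2-B^4)\end{pmatrix},& Z^3&=A^1-A^2-B^3+B^4,\\
Z^2&=\begin{pmatrix}B^1&sB^2\\ s(B^2)^\top&sB^3+s(s-1)B^4\end{pmatrix},& Z^4&=B^3-B^4.
\end{aligned}
$$

For $t=2$, omit $B^4,Z^3,Z^4$. For $t=1$, keep only $Z^1=A^1-B^1$, $Z^2=B^1$ and $c=a$. These conventions apply throughout.

**Proposition 2.3.** *The number $\ell(G_t)$ is the maximum of $t|V|\,y_{\{1h\}}$ over the invariant $y$ that vanish on sets containing an edge and satisfy*

$$
\begin{pmatrix}1-y_{\{1h\}}&c^\top\\c&Z^1\end{pmatrix}\succeq0,\qquad Z^2,Z^3,Z^4\succeq0. \tag{2.2}
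$$

*Proof.* Apply Lemma 2.1 to $M_2(1h;y)$; this settles $t=1$. For $t\ge2$, group the indices by color. The matrix $D$ has the shape in Lemma 2.2 with $(F,Q,R,R')=(B^1,B^2,B^3,B^4)$. The bordered matrix has that shape with

$$
F=\begin{pmatrix}1-y_{\{1h\}}&a^\top\\a&A^1-B^1\end{pmatrix},\quad Q=\begin{pmatrix}b^\top\\A^2-B^2\end{pmatrix},\quad R=A^1-B^3,\quad R'=A^2-B^4 .
$$

Lemma 2.2 now gives (2.2). ∎

To list the variables of this program, set

$$
f_1(u,v,w)=y_{\{1u,1v,1w\}},\qquad f_2(u,v,w)=y_{\{1u,1v,2w\}},\qquad f_3(u,v,w)=y_{\{1u,2v,3w\}},
$$

omitting $f_\gamma$ if $\gamma>t$.

**Lemma 2.4.** *Suppose that any two vertices are exchanged by some element of $\Gamma$. The functions arising from an invariant $y$ are exactly the $\Gamma$-invariant $f_1,f_2,f_3$ such that $f_1,f_3$ are symmetric and $f_2$ is symmetric in $u,v$. The edge conditions say that:*

- *$f_1=0$ if two of $u,v,w$ are adjacent;*
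- *$f_2=0$ if $uv\in E$ or $w\in\{u,v\}$;*
- *$f_3=0$ if two of $u,v,w$ coincide.*

*Proof.* After permuting colors, each nonempty set of at most three vertices of $G_t$ has one of the three forms, according to its number of colors. The triple $(u,v,w)$ is determined up to the stated symmetries, except that a two-element set arises from both $(u,u,v)$ and $(v,v,u)$. By hypothesis these two triples lie in one $\Gamma$-orbit. So any such functions define $y$ unambiguously on nonempty sets. The edge conditions restate the definition of $G_t$. ∎

## 3. Bounds for Hamming graphs

### 3.1. The Terwilliger algebra

Let $N=\{1,\dots,n\}$. The matrix $M^{p,n}_{i,j}$ is indexed by $\mathcal P(N)$. Its $(I,J)$ entry is $1$ if $|I|=i$, $|J|=j$ and $|I\cap J|=p$, and is $0$ otherwise. The span $\mathcal A_n$ of these matrices is the Terwilliger algebra. It is closed under transposition, and its elements commute with the permutation matrices $P_\sigma$ by which $\sigma\in\mathrm{Sym}(n)$ acts on $\mathbb R^{\mathcal P(N)}$.

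For $0\le k\le n/2$ and $k\le i,j\le n-k$, define

$$
\beta^{p,n}_{i,j,k}=\sum_{u=k}^{n-k}(-1)^{u-p}\binom up\binom{n-2k}{u-k}\binom{n-k-u}{i-u}\binom{n-k-u}{j-u}, \tag{3.1}
$$

$$
\alpha^{p,n}_{i,j,k}=\beta^{p,n}_{i,j,k}\binom{n-2k}{i-k}^{-1/2}\binom{n-2k}{j-k}^{-1/2}.
$$

To $M=\sum_{i,j,p}x^p_{i,j}M^{p,n}_{i,j}$ we associate the blocks

$$
M_k=\Big(\sum_p\alpha^{p,n}_{i,j,k}\,x^p_{i,j}\Big)_{i,j=k}^{n-k}\qquad(k=0,\dots,\lfloor n/2\rfloor).
$$

**Theorem 3.1** (Schrijver [9]).

*(i) A symmetric matrix $M\in\mathcal A_n$ is positive semidefinite if and only if every $M_k$ is.*

*(ii) There is an orthogonal matrix $U$ such that, for all $M\in\mathcal A_n$, the matrix $U^\top MU$ is block-diagonal, with $M_k$ occurring $m_k=\binom nk-\binom n{k-1}$ times for $k=0,\dots,\lfloor n/2\rfloor$.*

By (ii), the equivalence $M\succeq0\iff M_k\succeq0$ for all $k$ also holds without assuming that $M$ is symmetric.

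Call a vector *$k$-alternating* if each of the transpositions $(1\,2),(3\,4),\dots,(2k-1\;\,2k)$ changes its sign. Let $L_k$ be the space of $k$-alternating vectors that are fixed by all permutations of $\{2k+1,\dots,n\}$.

**Lemma 3.2.** *Every nonzero $\mathrm{Sym}(n)$-invariant subspace $L\subseteq\mathbb R^{\mathcal P(N)}$ contains a nonzero vector of some $L_k$.*

*Proof.* Every vector is $0$-alternating, so we can choose a nonzero $k$-alternating $v\in L$ with $k$ as large as possible. Suppose that $P_\tau v\neq v$ for a transposition $\tau$ of two elements of $\{2k+1,\dots,n\}$. Then $v-P_\tau v\in L$ is nonzero, is $k$-alternating, and changes sign under $\tau$. Permuting $\{2k+1,\dots,n\}$ turns it into a nonzero $(k+1)$-alternating vector of $L$, a contradiction. Hence $v\in L_k$. ∎

Identify $\mathbb R^{\mathcal P(N)}$ with $(\mathbb R^2)^{\otimes n}$, using the standard basis $\varepsilon_0,\varepsilon_1$ of $\mathbb R^2$. Set

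$$
\omega=\tfrac1{\sqrt2}(\varepsilon_0\otimes\varepsilon_1-\varepsilon_1\otimes\varepsilon_0),\qquad e=\varepsilon_0+\varepsilon_1,\qquad w_k=\omega^{\otimes k}\otimes e^{\otimes(n-2k)} .
$$

The $k$-alternating vectors are those of the form $\omega^{\otimes k}\otimes f$. Such a vector lies in $L_k$ exactly when $f(J)$ depends only on $|J|$.

Let $w_{k,i}$ be the part of $w_k$ supported on sets of size $i$. Then $w_{k,k},\dots,w_{k,n-k}$ is an orthogonal basis of $L_k$, and $\|w_{k,i}\|^2=\binom{n-2k}{i-k}$. Let $U_k$ have the normalized vectors $w_{k,i}$ as its columns.

**Lemma 3.3.** *For $M\in\mathcal A_n$ we have $U_k^\top MU_k=M_k$ and $MU_k=U_kM_k$.*

*Proof.* Since $M$ commutes with every $P_\sigma$, it maps $L_k$ into itself. So the second identity follows from the first. For the first, we must show that $w_{k,i}^\top M^{p,n}_{i,j}w_{k,j}=w_k^\top M^{p,n}_{i,j}w_k$ equals $\beta^{p,n}_{i,j,k}$.

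Comparing entries gives

$$
\sum_{i,j,p}\xi^i\eta^j\zeta^pM^{p,n}_{i,j}=g^{\otimes n},\qquad\text{where } g=\begin{pmatrix}1&\eta\\ \xi&\xi\eta\zeta\end{pmatrix}.
$$

We have $\omega^\top(g\otimes g)\omega=\det g=\xi\eta(\zeta-1)$ and $e^\top ge=\det g+(1+\xi)(1+\eta)$. Therefore

$$
w_k^\top g^{\otimes n}w_k=(\det g)^k(e^\top ge)^{n-2k}=\sum_{u=k}^{n-k}\binom{n-2k}{u-k}\big(\xi\eta(\zeta-1)\big)^u\big((1+\xi)(1+\eta)\big)^{n-k-u}.
$$

The coefficient of $\xi^i\eta^j\zeta^p$ on the right is (3.1). ∎

*Proof of Theorem 3.1(i).* If $M\succeq0$, then $M_k=U_k^\top MU_k\succeq0$. Conversely, let $\lambda$ be an eigenvalue of $M$. Its eigenspace is $\mathrm{Sym}(n)$-invariant, so by Lemma 3.2 it contains a nonzero vector $U_kz$. Then $M_kz=U_k^\top MU_kz=\lambda z$. Thus $\lambda\ge0$ if every $M_k$ is positive semidefinite. ∎

*Proof of Theorem 3.1(ii).* Let $\mathcal X_k$ be the linear span of the matrices $P_\sigma U_k$. By Lemma 3.3, each $X\in\mathcal X_k$ satisfies $MX=XM_k$. Applying this to $M^\top$ gives $X^\top M=M_kX^\top$. So for $X\in\mathcal X_k$ and $Y\in\mathcal X_l$ with $k\le l$, the matrix $C=X^\top Y$ satisfies

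$$
M_kC=CM_l\qquad(M\in\mathcal A_n). \tag{3.2}
$$

For $k\le j\le n-k$ we have $\beta^{k,n}_{k,j,k}=\binom{n-2k}{j-k}\ne0$. Hence, for a suitable multiple $M$ of $M^{k,n}_{k,j}$, the block $M_k$ is the matrix unit $E_{kj}$, while $M_l=0$ for $l>k$. Row $k$ of (3.2) then says that row $j$ of $C$ is zero if $l>k$, and is $C_{kk}$ times the $j$th unit vector if $l=k$. Thus $X^\top Y=0$ for $k\neq l$, and $X^\top Y$ is a scalar matrix for $k=l$.

Choose a basis of each $\mathcal X_k$ that is orthonormal for the inner product $\operatorname{tr}(X^\top Y)/(n-2k+1)$. Place all these matrices side by side to form $U$. The columns of $U$ are orthonormal, and $U^\top MU$ is block-diagonal with $\dim\mathcal X_k$ copies of $M_k$.

The column space of $U$ is $\mathrm{Sym}(n)$-invariant and contains every $L_k$. By Lemma 3.2 its orthogonal complement is zero, so $U$ is orthogonal.

Finally, column $i$ of any $X\in\mathcal X_k$ is supported on sets of size $i$. Counting such columns gives $\binom ni=\dim\mathcal X_0+\dots+\dim\mathcal X_i$ for $i\le n/2$. Hence $\dim\mathcal X_k=m_k$. ∎

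Since $P_\sigma U_0=U_0$, we may take $U_0$ as the basis of $\mathcal X_0$. Its columns are $\binom ni^{-1/2}\chi^i$, where $\chi^i$ is the incidence vector of the sets of size $i$. This gives the extensions to block matrices and borders used in [5, 7].

**Corollary 3.4.** *Let $Z$ be a square block matrix with blocks in $\mathcal A_n$, and obtain $Z_k$ by replacing each block $M$ by $M_k$. Let $c$ be a vector with blocks of the form $\sum_ic_i\chi^i$, and obtain $\tilde c$ by replacing each such block by $\big(c_i\binom ni^{1/2}\big)_{i=0}^n$. For $\delta\in\mathbb R$,*

$$
\begin{pmatrix}\delta&c^\top\\c&Z\end{pmatrix}\succeq0\iff\begin{pmatrix}\delta&\tilde c^\top\\\tilde c&Z_0\end{pmatrix}\succeq0\ \text{ and }\ Z_k\succeq0\quad(k\ge1).
$$

*In particular, $Z\succeq0$ if and only if $Z_k\succeq0$ for all $k$.*

*Proof.* Conjugate by $\operatorname{diag}(1,U,\dots,U)$ and reorder the indices. Each block of $c$ lies in $L_0$, so it is orthogonal to all columns of $U$ outside $U_0$. ∎

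### 3.2. Compact programs for Hamming graphs

For $\mathcal D\subseteq\{1,\dots,n\}$, the graph $H(n,\mathcal D)$ has vertex set $\mathcal P(N)$, with $I,J$ adjacent when $|I\triangle J|\in\mathcal D$. Take $h=\emptyset$, and let $\Gamma$ be generated by $\mathrm{Sym}(n)$ and the maps $I\mapsto I\triangle K$. The choice $K=I\triangle J$ exchanges $I$ and $J$, so Lemma 2.4 applies.

The orbit of a triple $(H,I,J)$ is determined by the distances $(|H\triangle I|,|H\triangle J|,|I\triangle J|)$. Indeed, once $H$ is moved to $\emptyset$, these determine $|I|$, $|J|$ and $|I\cap J|$. We therefore regard $f_1,f_2,f_3$ as functions of the distance triples that occur. The conditions of Lemma 2.4 become:

- $f_1$ is symmetric, and vanishes if an argument lies in $\mathcal D$;
- $f_2$ is symmetric in its last two arguments, and vanishes if one of these is $0$ or the first argument lies in $\mathcal D$;
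- $f_3$ is symmetric, and vanishes if an argument is $0$.

Call such functions *admissible*. The matrices $A^1,\dots,B^4$ lie in $\mathcal A_n$. With $d=i+j-2p$, their coefficients at $M^{p,n}_{i,j}$ are

$$
\begin{array}{c|c|c|c|c|c}
A^1&A^2&B^1&B^2&B^3&B^4\\\hline
f_1(0,d,d)&f_2(0,d,d)&f_1(i,j,d)&f_2(i,j,d)&f_2(d,i,j)&f_3(i,j,d).
\end{array} \tag{3.3}
$$

Put $\rho=f_1(0,0,0)$. On sets of size $i$, the vectors $a$ and $b$ take the values $\rho-f_1(0,i,i)$ and $\rho-f_2(0,i,i)$. Applying Corollary 3.4 to (2.1) and (2.2) gives the following.

**Corollary 3.5** ([5]). *Let $G=H(n,\mathcal D)$, and let $k$ range over $0,\dots,\lfloor n/2\rfloor$. Then $\psi(G)$ is the minimum of $x_\emptyset$ over admissible $f_1$ with $\rho=1$, subject to*

$$
\begin{pmatrix}x_\emptyset-1&\tilde a^\top\\\tilde a&A^1_0-B^1_0\end{pmatrix}\succeq0,\qquad A^1_k-B^1_k\succeq0\ \ (k\ge1),\qquad B^1_k\succeq0\ \ (k\ge0).
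$$

*Moreover, $\ell(G_t)$ is the maximum of $t2^n\rho$ over admissible $f_1,f_2,f_3$, subject to*

$$
\begin{pmatrix}1-\rho&\tilde c^\top\\\tilde c&Z^1_0\end{pmatrix}\succeq0,\qquad Z^1_k\succeq0\ \ (k\ge1),\qquad Z^2_k,Z^3_k,Z^4_k\succeq0\ \ (k\ge0). \tag{3.4}
$$

These are programs (3.12) and (3.17) of [5], with the variables indexed by distances. They have $O(n^3)$ variables and $O(n)$ matrix constraints of order at most $2n+3$.

## 4. Bounds for Kneser graphs

### 4.1. The constant-weight algebra

Fix $T\subseteq N$ with $|T|=r$, and put $r'=n-r$. The map $I\mapsto(T\setminus I,\,I\setminus T)$ identifies the $r$-subsets of $N$ with the pairs of sets of equal size in $\mathcal P(T)\times\mathcal P(N\setminus T)$. Let $\mathcal B_{r,r'}$ consist of the matrices

$$
M=\sum_{i,j,p,q}y^{p,q}_{i,j}\,M^{p,r}_{i,j}\otimes M^{q,r'}_{i,j}.
$$

Their rows and columns vanish outside these pairs, so we index them by the $r$-subsets of $N$. For $0\le k\le r/2$ and $0\le l\le r'/2$, set $W_{kl}=\{k,\dots,r-k\}\cap\{l,\dots,r'-l\}$ and

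$$
M_{kl}=\Big(\sum_{p,q}\alpha^{p,r}_{i,j,k}\,\alpha^{q,r'}_{i,j,l}\,y^{p,q}_{i,j}\Big)_{i,j\in W_{kl}} .
$$

Blocks with $W_{kl}=\emptyset$ are omitted.

**Theorem 4.1** (Schrijver [9]). *A single orthogonal matrix brings every $M\in\mathcal B_{r,r'}$ to block-diagonal form, with $M_{kl}$ occurring $\big(\binom rk-\binom r{k-1}\big)\big(\binom{r'}l-\binom{r'}{l-1}\big)$ times. In particular, $M\succeq0$ if and only if $M_{kl}\succeq0$ for all $k,l$.*

*Proof.* Let $U,U'$ be the matrices constructed above for $\mathcal A_r,\mathcal A_{r'}$. Conjugation by $U\otimes U'$ turns a product $A\otimes A'$ into a direct sum of copies of the matrices $A_k\otimes A'_l$, with the stated multiplicities.

The column of $U\otimes U'$ belonging to the index $(i,i')$ of such a block is supported on pairs of sets of sizes $i$ and $i'$. So the columns with $i=i'$ form an orthonormal basis of the vectors supported on pairs of equal size. Keeping only these columns leaves the blocks $M_{kl}$. ∎

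The columns with $k=l=0$ are the normalized incidence vectors of the families $\{I:|T\setminus I|=i\}$, which have $\binom ri\binom{r'}i$ members. Hence Corollary 3.4 holds for $\mathcal B_{r,r'}$, with the same proof. One takes these incidence vectors as the $\chi^i$, and replaces $k$ by $(k,l)$ and $\binom ni$ by $\binom ri\binom{r'}i$.

### 4.2. Compact programs for Kneser graphs

Let $n\ge2r\ge2$. The graph $K(n,r)$ has the $r$-subsets of $N$ as vertices, with disjoint sets adjacent. Take $h=T$ and $\Gamma=\mathrm{Sym}(n)$. A permutation exchanging $I\setminus J$ with $J\setminus I$ and fixing the rest exchanges $I$ and $J$, so Lemma 2.4 applies.

By inclusion–exclusion, the orbit of $(H,I,J)$ is determined by the distances $(|H\setminus I|,|H\setminus J|,|I\setminus J|)$ together with $\mu=|H\cap I\cap J|$. Thus $f_1,f_2,f_3$ acquire a fourth argument $\mu$, which is unaffected by reordering the triple. Admissibility is defined as in Section 3.2, on the first three arguments and with $\mathcal D=\{r\}$.

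At a nonzero entry $(I,J)$ of $M^{p,r}_{i,j}\otimes M^{q,r'}_{i,j}$ we have

$$
|I\setminus J|=i+j-p-q,\qquad |T\cap I\cap J|=r-i-j+p .
$$

Hence $A^1,\dots,B^4$ lie in $\mathcal B_{r,r'}$, and their coefficients are given by (3.3) with $d=i+j-p-q$. The fourth argument is $r-d$ for $A^1,A^2$, and is $r-i-j+p$ for $B^1,\dots,B^4$.

Put $\rho=f_1(0,0,0;r)$. On sets with $|T\setminus I|=i$, the vectors $a$ and $b$ take the values $\rho-f_1(0,i,i;r-i)$ and $\rho-f_2(0,i,i;r-i)$. Proposition 2.3 and Section 4.1 now give the following.

**Corollary 4.2** ([5]). *For $G=K(n,r)$, the number $\ell(G_t)$ is the maximum of $t\binom nr\rho$ over admissible $f_1,f_2,f_3$, subject to*

$$
\begin{pmatrix}1-\rho&\tilde c^\top\\\tilde c&Z^1_{00}\end{pmatrix}\succeq0,\qquad Z^1_{kl}\succeq0\ \ (k+l\ge1),\qquad Z^2_{kl},Z^3_{kl},Z^4_{kl}\succeq0\ \ (\text{all }k,l).
$$

This is program (4.7) of [5]. It has $O(r^4)$ variables and $O(r^2)$ matrix constraints of order at most $2r+3$.

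**Remark.** For both families, $\Psi_\ell(G)$ is the least $t$ for which the program for $\ell(G_t)$ has value $|V|$. The nonnegative variants in [5] are obtained by requiring $f_1,f_2,f_3\ge0$, since the values of these functions are exactly the coordinates of the original variable on nonempty sets.
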